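# Black-Box Localized Data Shapley: Near-Linear Valuation for Stable Learners with Concentrated Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the data Shapley values of $n$ training points by retraining normally costs as much as $n$ trainings on the full dataset. Locality can reduce this cost, but existing methods must be told which points matter for each prediction. We show that this information is unnecessary. Consider any deterministic learner with bounded utilities, accessed only by training it on subsets and scoring individual test points. For any integers $L,M\ge1$, we estimate all $n$ values using training sets of total size $\tilde O(nLM)$ and as many predictions. The expected $\ell_1$ error is $O(\Lambda_L+\beta\log n/\sqrt M)$, up to an inverse-polynomial term. Here $\Lambda_L$ is the Shapley-weighted leave-one-out influence that lies outside the $L$ most influential points of each prediction, and $\beta$ measures stability under one deletion. In particular, if $\beta$ is polylogarithmic and the expected influence tails decay polynomially in $L$, then an average error of $\varepsilon/n$ per point costs $\mathrm{poly}(\log n,1/\varepsilon)$ passes over the data. The main tool is a sparse recovery theorem for arbitrary set functions, which assumes neither additivity nor any bound on interactions. We also prove that total training size $\tilde\Theta(nL/\varepsilon^2)$ is optimal in the black-box model when $\Lambda_L=0$, $\beta^2=O(\log(1/\varepsilon))$, and $L$ is at least a constant multiple of $\log(1/\varepsilon)$.

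## 1 Introduction

Data valuation asks how much of a model's performance is owed to each training example. The answer is used to pay contributors and to find harmful records. The data Shapley value [2, 3, 4] is the standard choice because it is determined by a short list of fairness axioms.

Its weakness is cost. The $n$ values share a bounded total, so a useful estimate needs error of order $1/n$ per point. General-purpose estimators [3, 4, 11, 18] retrain at least on the order of $n$ times, on subsets of average size $\Theta(n)$. For $K$-nearest neighbor (KNN) models, Jia et al. [5] compute exact values with one sort per test point. Zhang et al. [1] observe that a reliable valuation calls for about $n$ test points, which makes this method quadratic too. They obtain a subquadratic algorithm by localizing the computation, for a threshold-based KNN utility on perturbation-resilient data with small clusters. They leave open regression, other utilities and more general KNN models, and note that their assumption is difficult to check.

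Behind these questions is a general one: *if each prediction depends mostly on a few training points, is valuation about as cheap as training and testing?*

Existing answers need more than that premise. Local Shapley [6] takes as input a support set for each test point, holds it fixed across coalitions, and assumes a bound on interactions with the remaining points. Sparse regression [7] needs the value vector itself to be nearly sparse, whereas a local learner typically spreads value over the whole dataset. STRIDE [8] applies compressed sensing to individual predictions, under the assumption that influences add. Additivity already fails for 1-NN: deleting the second neighbor has no effect until the first is deleted as well.

In this paper we answer the question affirmatively for stable learners, using black-box access only. For every deterministic learner with utilities in $[0,1]$, our algorithm returns $\hat s$ with

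$$\mathbb E\|\hat s-s\|_1\le 303\,\Lambda_L+\frac{\beta H_n}{\sqrt M}+\gamma$$

at cost $O(nLM\log^3(n/\gamma))$, where $H_n$ is the $n$-th harmonic number (Theorem 5). Cost counts the total size of the training sets, the number of predictions, and all other computation. Both $\Lambda_L$ and $\beta$ are defined by single deletions and are averages over random subsets. The influential points may be unknown and may change from one subset to the next, and some subsets may have no locality at all.

To our knowledge, this is the first black-box guarantee of near-linear cost at accuracy $\varepsilon/n$ for dense value vectors. The training cost is optimal up to logarithmic factors in the regime stated in the abstract (Theorem 7). The error caused by a lack of locality can be estimated during the run (Proposition 6).

The algorithm applies a classical linear sketch to a function that is not linear. On any one training set this can fail completely. We show that, along a random deletion order, its errors can be charged to the small leave-one-out effects encountered later. The Shapley value is an average over exactly these orders.

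Section 2 fixes notation, and Section 3 gives a sampling baseline. Section 4 develops the recovery procedure, which Section 5 turns into a valuation algorithm with a matching lower bound. Section 6 gives applications, and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Data Shapley Values and the Cost Model

Let $D$ be a set of $n\ge2$ training points. Test points $t$ are drawn from a distribution that we can sample, for example the uniform distribution on a test set of any size. For $S\subseteq D$, let $v_t(S)\in[0,1]$ be the score at $t$ of the model trained on $S$. The learner is deterministic, or has its seed fixed. We write $S-z$ for $S\setminus\{z\}$ and $S+z$ for $S\cup\{z\}$.

The *leave-one-out (LOO) vector* $g^t(S)$ has entries

$$g^t_z(S)=v_t(S)-v_t(S-z),\qquad z\in S.$$

Let $S_k$ be a uniformly random $k$-subset of $D$. The data Shapley value of $z$ is

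$$s(z)=\frac1n\sum_{k=1}^n\mathbb E\big[g^t_z(S_k)\mid z\in S_k\big],\tag{1}$$

where the expectation also covers $t$.

A *black-box* algorithm may train on any $S$ and then read $v_t(S)$ for test points of its choice. Each reading is one *prediction*. The algorithm's *volume* is the sum of the sizes of its training sets, with an empty set counted as one. If training time per point is nondecreasing in the sample size, volume $Cn$ costs no more than $C$ trainings on $D$. The notation $\tilde O$ hides polylogarithmic factors in $n$ and the inverse error.

### 2.2 Locality and Stability

For a function $F$ on subsets of $D$, put

$$\langle F\rangle=\sum_{k=1}^n\frac1k\,\mathbb E\,F(S_k).$$

Let $\mathrm{tail}_L(x)$ be the $\ell_1$ norm of a vector $x$ after its $L$ entries of largest magnitude are removed.

**Definition 1 (Nonlocal influence).** $\Lambda_L=\mathbb E_t\langle\mathrm{tail}_L(g^t)\rangle$.

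The weights $1/k$ are those of the Shapley value. Indeed, $\Lambda_0$ is what one gets by replacing $g^t_z$ with $|g^t_z|$ in Eq. (1) and summing over $z$. So $\Lambda_0\ge\|s\|_1$ is the total absolute marginal contribution, and $\Lambda_L$ is the part of it that lies outside the top $L$ points. A rule that uses only the $K$ nearest neighbors has $\Lambda_K=0$.

**Definition 2 (Stability).** Fix $z$. Draw $k\in\{1,\dots,n\}$ with probability $1/(kH_n)$, a uniform $k$-set $S$ containing $z$, and a list $T$ of $k$ independent test points. Define

$$Y=\sum_{t\in T}|g^t_z(S)|,\qquad \beta(z)^2=\mathbb E\,Y^2,\qquad \beta^2=\frac1n\sum_{z\in D}\beta(z)^2 .$$

Thus $\beta$ measures the total effect of deleting one of $k$ training points on $k$ predictions. For example, suppose $\mathbb E_t|g^t_z(S)|\le c/|S|$ for all $z\in S\subseteq D$, a form of algorithmic stability [23]. Expanding the square gives $\beta^2\le c^2+c$.

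## 3 Baseline: Valuation by Leave-One-Out Sweeps

We start from a stratified estimator [12] with harmonic subset sizes, as in [13]. A *sweep* consists of three steps.

1. Draw $k$ with probability $1/(kH_n)$.
2. Shuffle $D$ and cut it into $\lceil n/k\rceil$ consecutive groups of size $k$, completing the last group by wrapping around. Assign each point to the first group containing it.
3. Give each group its own list of $k$ independent test points.

Let $S(z)$ be the group to which $z$ is assigned and $T(z)$ its test list. The sweep's estimate is

$$X_z=\frac{H_n}{n}\sum_{t\in T(z)}g^t_z(S(z)).\tag{2}$$

**Lemma 1.** *Let $\bar s$ be the average of $X$ over $M$ independent sweeps. Then $\mathbb E\,\bar s=s$ and $\mathrm{Var}\,\bar s(z)\le \beta(z)^2H_n^2/(n^2M)$. Consequently, $\mathbb E\|\bar s-s\|_1\le\beta H_n/\sqrt M$.*

**Cost.** The groups have total size at most $2n$. However, computing their LOO vectors directly takes $k$ further trainings per group. The expected volume of a sweep is then $\Theta(n^2/H_n)$. We next replace these $k$ trainings by $\tilde O(L)$.

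## 4 Sparse Recovery for Arbitrary Set Functions

In this section we fix one function $v:2^D\to[0,1]$ and write $g(S)$ for its LOO vector.

### 4.1 The Sketch

We use hashing, medians and bit tests, which are standard in linear sparse recovery [14, 15, 16]. Each bit test is masked by a random coloring, so that every set we delete is a random subset with independent memberships.

Give each point a distinct name of $\ell=\lceil\log_2n\rceil$ bits. For a failure probability $\delta\le1/2$, set $b=400L$. Let $I$ and $J$ be the least odd integers with $I\ge4\ln(2n/\delta)$ and $J\ge8\ln(2\ell)$.

Given a two-coloring of a set $B\subseteq S$, delete each color class from $S$ in turn. The *loud* color is the one whose deletion moves $v$ farther from $v(S)$, with ties going to color 0.

> **Algorithm 1: Recovery of a LOO vector**
>
> **Input:** $S\subseteq D$, $L$, $\delta$. **Output:** $\hat g(S)$, with at most $L$ nonzero entries.
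>
> 1. Evaluate $v(S)$.
> 2. In each of $I$ independent rounds, place the points of $S$ independently and uniformly into $b$ buckets. For each bucket $B$:
>    - Evaluate $v(S\setminus B)$.
>    - For each bit position $i$, run $J$ independent trials. A trial draws a uniform coloring $\chi:B\to\{0,1\}$, sets $\chi'(y)=\chi(y)\oplus\mathrm{bit}_i(y)$, and votes $\mathrm{loud}(\chi)\oplus\mathrm{loud}(\chi')$.
>    - Take the majority vote at each position. If the resulting name belongs to a point of $S$, declare that point a candidate.
> 3. For a candidate $z$, let $\tilde g_z$ be the median over rounds of $v(S)-v(S\setminus B)$, where $B$ is the bucket of $z$. Set $\tilde g_z=0$ for all other points.
> 4. Keep the $L$ entries of $\tilde g$ of largest magnitude and set the rest to zero.

The algorithm evaluates $1+Ib(1+4\ell J)=O(L\log^3(n/\delta))$ sets, and decoding takes time of the same order. The sets do not depend on $v$. One collection of trained models therefore serves every test point.

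### 4.2 Noise at a Fixed Set

**Definition 3 (Noise level).** For $A\subseteq D$, let $\nu(A)$ be the least $x\ge0$ such that, for both $q=1/b$ and $q=1/(2b)$,

$$\Pr\big[\,|v(A\setminus B)-v(A)|>x\,\big]\le\tfrac1{50},$$

where $B$ contains each point of $A$ independently with probability $q$. Let

$$N(S)=\max_{P\subseteq S,\ |P|\le L}\ \sum_{z\in P}\big(\nu(S)+\nu(S-z)\big).$$

**Lemma 2.** *For every $S$, with probability at least $1-\delta$,*

$$\|\hat g(S)-g(S)\|_1\le\mathrm{tail}_L(g(S))+3N(S).$$

For additive $v$ we have $N(S)=O(\mathrm{tail}_L(g(S)))$, which gives the classical guarantee. For general $v$, no algorithm with few evaluations has such a guarantee. To see this, hide a point $z^*\in S$. Let $v$ equal 1 on $S$ and on each $S-z$ with $z\ne z^*$, and 0 elsewhere. Then $g(S)$ has one nonzero entry, but finding it takes $\Omega(|S|)$ evaluations.

### 4.3 Noise along a Random Deletion Order

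The central observation of this paper is that the classical guarantee returns after averaging with the Shapley weights.

**Lemma 3.** *For every set function $v$ and every $L\ge1$, we have $\langle N\rangle\le100.5\,\langle\mathrm{tail}_L(g)\rangle$.*

The difficulty lies in the terms $\nu(S-z)$. The points $z$ are the worst ones for $S$, so $S-z$ may be very atypical even when $S$ is random.

To handle this, we delete the points of $D$ in random order. We call a deletion *critical* if it is among the $L$ with the largest effect on $v$, or among the $L$ that lead to the noisiest sets. Critical deletions occur at a low rate. The noise level just after one is therefore controlled by the expected movement of $v$ before the next. These stretches are disjoint and contain only tail effects, so each tail effect is charged once.

**Theorem 4.** *For every $v:2^D\to[0,1]$, Algorithm 1 makes $O(L\log^3(n/\delta))$ nonadaptive evaluations and satisfies*

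$$\big\langle\,\mathbb E\|\hat g-g\|_1\big\rangle\le303\,\langle\mathrm{tail}_L(g)\rangle+2n\delta .$$

*If every LOO vector of $v$ has at most $L$ nonzero entries, then for each $S$ we have $\hat g(S)=g(S)$ with probability at least $1-\delta$.*

## 5 Fast Data Shapley Value Computation for Black-Box Learners

### 5.1 Algorithm Description

We run the sweeps of Section 3 with recovered LOO vectors in place of exact ones.

> **Algorithm 2: Black-box localized valuation**
>
> **Input:** $D$, integers $L,M\ge1$, $\gamma\in(0,1/2)$. **Output:** $\hat s$.
>
> 1. Set $\hat s=0$ and $\delta=\gamma/(2n)$. Draw $M$ independent sweeps.
> 2. For each group $S$ of each sweep, with test list $T$:
>    - Draw the sets used by Algorithm 1 on $(S,L,\delta)$, and train one model on each.
>    - For each $t\in T$, score these models at $t$ and decode $\hat g^t(S)$.
>    - For each nonzero $\hat g^t_z(S)$ with $z$ assigned to this group, add $\frac{H_n}{nM}\hat g^t_z(S)$ to $\hat s(z)$.

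### 5.2 Theoretical Analysis

**Theorem 5.** *For every deterministic learner with utilities in $[0,1]$, every dataset and every test distribution, Algorithm 2 satisfies*

$$\mathbb E\|\hat s-s\|_1\le303\,\Lambda_L+\frac{\beta H_n}{\sqrt M}+\gamma .$$

*It is nonadaptive. Its volume, number of predictions and remaining running time are each $O(nLM\log^3(n/\gamma))$.*

A user will rarely know $\Lambda_L$, but one more training per sweep estimates the error it causes. In each sweep, choose $z\in D$ uniformly, train on $S(z)-z$, and compute

$$\mathcal A=\frac{H_n}n\sum_{y\in D}\sum_{t\in T(y)}|\hat g^t_y|+H_n\sum_{t\in T(z)}\big(|\hat g^t_z-g^t_z|-|\hat g^t_z|\big).$$

Each entry here is taken at the group to which its point is assigned. Let $\bar{\mathcal A}$ be the average of $\mathcal A$ over the sweeps.

**Proposition 6.** *We have $\mathbb E\,\bar{\mathcal A}\le303\Lambda_L+\gamma$ and $\mathbb E\big(\|\hat s-s\|_1-\bar{\mathcal A}\big)^+\le2\beta H_n/\sqrt M$.*

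Given a bound on $\beta$, the observed number $\bar{\mathcal A}$ thus bounds the error up to sampling noise, whether or not the learner is local.

### 5.3 Optimality

**Theorem 7.** *There is an absolute constant $\kappa$ with the following property. Let $M\ge64$ and $L\ge\kappa\log M$, and let $n$ be a multiple of $L$. Consider any adaptive randomized black-box algorithm whose volume is always at most $nLM/(\kappa\log L)$, with predictions free of charge. There is an instance with*

$$\Lambda_L=0,\qquad\Lambda_0\le\kappa\log M,\qquad\beta^2\le\kappa\log M$$

*on which its expected $\ell_1$ error is at least $1/(\kappa\sqrt M\log M)$.*

On this class, Theorems 5 and 7 show that the volume needed for error $\varepsilon$ is $\tilde\Theta(nL/\varepsilon^2)$.

The case $M=64$ also explains why the upper bound needs a tail term. If influence is spread over $L$ points and the volume is $o(nL/\log L)$, the error can be a constant fraction of $\Lambda_0$, even though $\beta=O(1)$.

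## 6 Applications

### 6.1 Learners with Decaying Influence

**Corollary 8.** *Suppose that $\mathbb E\,\mathrm{tail}_L(g^t(S_k))\le CL^{-\alpha}$ for all $k,L\ge1$, with known constants $C,\alpha>0$. Suppose also that $\beta\le\beta_0$ for a known $\beta_0\ge1$. Then expected $\ell_1$ error $\varepsilon\in(0,1)$ is attained with volume, predictions and remaining time $\tilde O(n\beta_0^2\varepsilon^{-2-1/\alpha})$.*

The tail condition holds if the $j$-th largest LOO effect has mean $O(j^{-1-\alpha})$. For classification accuracy, this effect is 1 exactly when at least $j$ single deletions change the correctness of the prediction. By Markov's inequality, a uniformly bounded second moment for the number of such deletions gives $\alpha=1$.

The next example verifies both hypotheses in a setting where every training point can affect every prediction.

**Corollary 9.** *Let training and test points be drawn independently from a measure $\mu$ on a metric space $(\mathcal X,\mathsf d)$ of diameter at most 1. Assume that every ball of radius $r\le1$ has measure between $r^d/c$ and $cr^d$. Suppose that for some $a>d$, whenever $|S|\ge2$,*

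$$|g^t_z(S)|\le\big(\mathsf d(t,S-z)/\mathsf d(t,z)\big)^a .$$

*For fixed $a,c,d$, the $\ell_1$ error is at most $\varepsilon$, in expectation over the data and the algorithm, with volume and predictions $\tilde O(n\varepsilon^{-2-d/(a-d)})$.*

An example is inverse-distance regression [24] with weights $\mathsf d(t,z)^{-a}$, labels in $[0,1]$, and a 1-Lipschitz score in $[0,1]$. Deleting $z$ moves the prediction by at most the share of $z$ in the total weight, which obeys the displayed bound.

### 6.2 General KNN Models

Suppose each test point strictly orders $D$, and let $r_t(z)$ be the rank of $z$. A *$K$-neighbor rule*, for $K\le n$, is a learner for which $v_t(S)$ depends only on the first $\min(K,|S|)$ points of $S$ in this order.

After scaling into $[0,1]$, this includes both utilities of [1], normalized weights, majority votes, regression with a bounded loss, and any predictor applied to $K$ retrieved examples. Let $\Delta$ bound all $|g^t_z(S)|$, and put

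$$h(z)=\mathbb E_t\min\{1,K/r_t(z)\}.$$

Then $|s(z)|\le\Delta h(z)$ and $\sum_zh(z)\le K(1+\ln(n/K))$.

**Corollary 10.** *For every $K$-neighbor rule, dataset and test distribution, $\tilde O(nK/\varepsilon^2)$ volume and predictions suffice to achieve, with probability at least $1-1/n$,*

$$|\hat s(z)-s(z)|\le\varepsilon\Delta h(z)\quad\text{for all }z\in D.$$

This needs no threshold, clustering condition or stability assumption. A training builds a search index and a prediction makes one query, so approximate valuation reduces to nearest neighbor search. If the retrieved neighbors are visible, the LOO vectors can be computed from them directly. The sketch is needed when the system exposes only its answers.

## 7 Conclusion

We showed that locality can be exploited for data valuation without knowing where it comes from. For stable learners whose LOO effects have polynomially decaying tails, a constant $\ell_1$ error costs polylogarithmically many passes over the data. Interactions need no separate assumption, because along a random deletion order the noise they cause is controlled by single deletions.

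The results have limitations. Unlike those of [1], our values are estimates. The constants are large, and we report no experiments. For learners with diffuse influence, a useful $L$ can be of order $n$, and we make no claim about $\Lambda_L$ for neural networks. Near-linear running time also requires near-linear training and fast prediction, so the cost of high-dimensional neighbor search remains. Finally, our lower bound concerns volume, and the optimal number of predictions is open.

## A Missing Proofs

### A.1 The Baseline

**Proof of Lemma 1.** Given $k$ and the position of $z$ in the shuffle, $S(z)$ is a uniform $k$-set containing $z$. By Eqs. (1) and (2),

$$\mathbb EX_z=\sum_{k=1}^n\frac1{kH_n}\cdot\frac{H_n}n\cdot k\,\mathbb E[g^t_z(S_k)\mid z\in S_k]=s(z).$$

The triple $(k,S(z),T(z))$ has the law in Definition 2, and $|X_z|\le H_nY/n$. This gives the variance bound. Hence $\mathbb E|\bar s(z)-s(z)|\le\beta(z)H_n/(n\sqrt M)$. Sum over $z$ and use $\sum_z\beta(z)\le n\beta$. □

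### A.2 Sparse Recovery

**Proof of Lemma 2.** Write $g=g(S)$ and $e_z=\nu(S)+\nu(S-z)$. We first show that, with probability at least $1-\delta$,

$$|\tilde g_z-g_z|\le e_z\quad\text{for all }z\in S.\tag{3}$$

*Estimation.* Let $B$ be the bucket of $z$ in one round. The set $B-z$ contains each point of $S-z$ independently with probability $1/b$. Moreover,

$$v(S)-v(S\setminus B)-g_z=v(S-z)-v\big((S-z)\setminus(B-z)\big).$$

This exceeds $\nu(S-z)$ in magnitude with probability at most $1/50$. By Hoeffding's inequality, the median over rounds is within $e_z$ of $g_z$ except with probability $e^{-2I(0.48)^2}\le\delta/(2n)$.

*Identification.* Suppose $|g_z|>e_z$. Color the bucket $B$ of $z$ uniformly. Let $B_1$ be the class containing $z$ and $B_0$ the other class. Over the choice of bucket and coloring, each of $B_1-z$ and $B_0$ is distributed as a rate-$1/(2b)$ random subset of $S-z$. Therefore

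$$|v(S\setminus B_1)-v(S)|\ge|g_z|-\nu(S-z)>\nu(S)$$

except with probability $1/50$.

The law of $B_0$ is also that of a rate-$1/(2b)$ subset of $S$ conditioned to omit $z$. The conditioning event has probability at least $1/2$. So $|v(S\setminus B_0)-v(S)|\le\nu(S)$ except with probability $2/50$.

Let $p(B)$ be the probability, given $B$, that the loud color of a uniform coloring is not the color of $z$. We have shown that $\mathbb Ep(B)\le3/50$. By Markov's inequality, $p(B)\le1/8$ with probability at least $1/2$.

Fix such a bucket. In any trial, both $\chi$ and $\chi'$ are uniform colorings. With probability at least $3/4$, the vote is therefore $\chi(z)\oplus\chi'(z)=\mathrm{bit}_i(z)$. Trials are independent given $B$, so each majority is wrong with probability at most $e^{-J/8}\le1/(2\ell)$. Thus each round declares $z$ a candidate with probability at least $1/4$. All rounds miss it with probability at most $e^{-I/4}\le\delta/(2n)$.

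By a union bound, with probability at least $1-\delta$ all medians are accurate and every non-candidate has $|g_z|\le e_z$. This proves (3).

*Pruning.* Let $P$ and $Q$ index the $\min(L,|S|)$ largest magnitudes of $\tilde g$ and $g$, respectively. Under (3),

$$\|\hat g-g\|_1\le\sum_Pe_z+\mathrm{tail}_L(g)+\sum_{Q\setminus P}|g_z|-\sum_{P\setminus Q}|g_z| .$$

Since $\sum_{Q\setminus P}|\tilde g_z|\le\sum_{P\setminus Q}|\tilde g_z|$, the difference of the last two sums is at most $\sum_{Q\setminus P}e_z+\sum_{P\setminus Q}e_z$. Each of the three sums of $e_z$ is at most $N(S)$. □

**Proof of Lemma 3.** *The deletion process.* Starting from a set $A$, give each point an independent exponential lifetime of mean 1. Let $A_u$ be the set alive at time $u$, and write $\mathbb E_A$ for expectation. This is a Markov chain in which each remaining point is deleted at rate 1. We use three standard facts.

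- **(a)** By time $u$, points have been deleted independently with probability $1-e^{-u}$.
- **(b)** Started from $D$, the chain visits one uniform $k$-set for each $k$ and stays there for expected time $1/k$. Hence $\langle F\rangle=\mathbb E_D\int_0^\infty F(A_u)\,du$ whenever $F(\emptyset)=0$.
- **(c)** Suppose deleting $y$ from the current set $S$ earns $f(S,y)\ge0$. The expected earnings up to time $\theta\le\infty$ are $\mathbb E_A\int_0^\theta\sum_{y\in A_u}f(A_u,y)\,du$.

*Critical deletions.* Let $C(S)$ consist of the $L$ points of $S$ with the largest $|g_z(S)|$, together with the $L$ points with the largest $\nu(S-z)$. Break ties by name, and take $C(S)=S$ if $|S|\le L$. Then $|C(S)|\le2L$ and

$$N(S)\le L\nu(S)+\sum_{z\in C(S)}\nu(S-z).\tag{4}$$

Deleting $y$ from $S$ is *critical* if $y\in C(S)$, and *ordinary* otherwise. The *size* of the deletion is $|g_y(S)|$. Put

$$w(S)=\sum_{y\in S\setminus C(S)}|g_y(S)|\le\mathrm{tail}_L(g(S)).$$

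By (b) and (c), the expected total size of all ordinary deletions, starting from $D$, is $\langle w\rangle$.

*Two bounds on the noise.* Set $\theta=2/b=1/(200L)$. For the chain started at $A$, define:

- $U(A)$, the expected total size of the ordinary deletions in $[0,\theta]$;
- $V(A)$, the expected total size of the deletions before the first critical one, or of all deletions if none is critical.

Let $Z$ be the total size of the deletions that occur both in $[0,\theta]$ and before the first critical one. Then $\mathbb E_AZ\le\min\{U(A),V(A)\}$.

By (c), a critical deletion occurs in $[0,\theta]$ with probability at most $2L\theta=1/100$. If none occurs, then $|v(A_u)-v(A)|\le Z$ for all $u\le\theta$. By Markov's inequality, $\Pr[Z>100\,\mathbb E_AZ]\le1/100$. By (a), the rates $q$ in Definition 3 correspond to times $u=-\ln(1-q)\le2q\le\theta$. It follows that

$$\nu(A)\le100\min\{U(A),V(A)\}\quad\text{for every }A.\tag{5}$$

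*The first term of (4).* By (b), (c) and the Markov property,

$$\langle U\rangle=\int_0^\theta\mathbb E_D\int_0^\infty w(A_{u+u'})\,du\,du'\le\theta\langle w\rangle .$$

With (5), this gives $L\langle\nu\rangle\le100L\theta\langle w\rangle=\langle w\rangle/2$.

*The second term of (4).* Let $F(S)=\sum_{z\in C(S)}V(S-z)$. By (b) and (c), $\langle F\rangle$ is the expected sum, over all critical deletions, of $V$ evaluated at the set just after the deletion.

Condition on the history through the $i$-th deletion. This history determines whether that deletion is critical. By the Markov property, $V$ of the resulting set is the conditional expected size of the maximal run of ordinary deletions that follows. Summing over $i$, we see that $\langle F\rangle$ is the expected total size of the runs that follow critical deletions. These runs are disjoint, so $\langle F\rangle\le\langle w\rangle$.

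By (5), the second term of (4) contributes at most $100\langle w\rangle$. Adding the two contributions proves the lemma. □

**Proof of Theorem 4.** All entries of $g$ and $\hat g$ lie in $[-1,1]$. Lemma 2 therefore gives

$$\mathbb E\|\hat g(S)-g(S)\|_1\le\mathrm{tail}_L(g(S))+3N(S)+2|S|\delta .$$

Apply $\langle\cdot\rangle$ and Lemma 3, noting that $1+3\cdot100.5\le303$.

If all tails vanish, then $\langle N\rangle=0$. Every nonempty set has positive weight in $\langle\cdot\rangle$, so $N$ vanishes identically. Lemma 2 then gives exact recovery. □

### A.3 Valuation and Error Estimation

**Proof of Theorem 5.** Let $\bar s$ be the baseline estimate on the same sweeps. For one sweep, define

$$\mathcal E=\frac{H_n}n\sum_{z\in D}\sum_{t\in T(z)}\big|\hat g^t_z(S(z))-g^t_z(S(z))\big| ,$$

and let $\bar{\mathcal E}$ be its average over the sweeps. Then

$$\|\hat s-s\|_1\le\bar{\mathcal E}+\|\bar s-s\|_1.\tag{6}$$

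Given a group, its sketch uses fresh randomness that is independent of its test list. As in Lemma 1, and using $\Pr[z\in S_k]=k/n$,

$$\mathbb E\,\mathcal E=\frac1n\sum_z\sum_k\mathbb E\big[\,|\hat g^t_z(S_k)-g^t_z(S_k)|\ \big|\ z\in S_k\big]=\mathbb E_t\big\langle\mathbb E\|\hat g^t-g^t\|_1\big\rangle .$$

Theorem 4, applied to each $v_t$, bounds this by $303\Lambda_L+\gamma$. Lemma 1 bounds the other term of (6).

A group of size $k$ requires $O(L\log^3(n/\gamma))$ training sets. Each has size at most $k$, takes $O(k)$ time to write down, and is scored at $k$ test points. The group also requires $k$ decodings. The group sizes sum to at most $2nM$, which gives the cost bounds. No choice of training set or test point depends on an observed utility. □

**Proof of Proposition 6.** Given the sweep and its sketches, the mean of $\mathcal A$ over $z$ is $\mathcal E$. This proves the first claim.

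Only the second term of $\mathcal A$ depends on $z$. By the triangle inequality, its magnitude is at most $H_n\sum_{t\in T(z)}|g^t_z|$. Hence $\mathbb E(\mathcal A-\mathcal E)^2\le\beta^2H_n^2$. The differences $\mathcal A-\mathcal E$ are centered and independent across sweeps, so $\mathbb E|\bar{\mathcal A}-\bar{\mathcal E}|\le\beta H_n/\sqrt M$. Combine this with (6) and Lemma 1. □

### A.4 The Lower Bound

**Proof of Theorem 7.** Let $c$ be the least even integer with $W:=\binom c{c/2}\ge M$. Then $W\le4M$ and $c=O(\log M)$. Put $m=L-c$. For large enough $\kappa$, we have $m\ge L/2$ and $m\ge200\log_2(m+1)$.

*The instances.* Split $D$ into $n/L$ cells, each with $c$ *address* points and $m$ *payload* points. There is one test point per cell, and the test distribution is uniform.

A *block* is a cell together with a set $a$ of $c/2$ of its address points. There are $\mathcal B=Wn/L$ blocks. For each block and each payload point $y$ of its cell, draw an independent uniform sign $\sigma_{a,y}$. For address sets of other sizes, put $\sigma_{a,y}=0$.

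Consider a cell with payload $P$ and test point $t$, and let $a(S)$ be the set of its address points in $S$. Define

$$\rho(S)=\Big(\frac{|S\cap P|}m-\frac14\Big)^+,\qquad v_t(S)=\frac12+\frac{\rho(S)}{2m}\sum_{y\in S\cap P}\sigma_{a(S),y}\ \in[0,1].$$

*Their parameters.* Each $v_t$ depends on only $L$ points, so $\Lambda_L=0$. Deleting a payload point changes $v_t$ by at most $1/m$. Deleting an address point changes it by at most 1. Hence $\Lambda_0\le1+c$.

When an address point is deleted, at most one of the two address sets involved has size $c/2$. The change in $v_t$ therefore has second moment at most $1/(4m)$ over $\sigma$. Among $k\le n$ test draws, the number that belong to a given cell has second moment at most $2L^2$. Consequently,

$$\mathbb E_\sigma\beta^2\le2L^2\Big(\frac1{m^2}+\frac cL\cdot\frac1{4m}\Big)\le8+c .$$

Call $\sigma$ *good* if $\beta^2\le10(c+8)$. This holds with probability at least $9/10$.

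*Their values.* Fix a payload point $z$. Its set $A$ of predecessors in a random permutation can be generated by drawing $p$ uniformly from $[0,1]$ and including every other point with probability $p$. Expanding $\mathbb E[v_t(A+z)-v_t(A)]$ and using symmetry gives

$$s(z)=\frac Ln\sum_a\Big(\omega\,\sigma_{a,z}+\omega'\sum_{y\in P-z}\sigma_{a,y}\Big).$$

Here $a$ ranges over the $W$ blocks of the cell, and

$$\omega=\frac{\mathbb E[\rho(A+z)\mathbb 1(a(A)=a)]}{2m},\qquad \omega'=\frac{\mathbb E[(\rho(A+z)-\rho(A))\mathbb 1(y\in A,\ a(A)=a)]}{2m}.$$

The event $a(A)=a$ has probability $\pi=1/((c+1)W)$. Given this event, $p$ has mean $1/2$, so $\rho(A+z)$ has mean at least $1/4$. Thus $\omega\ge\pi/(8m)$ and $\omega'\le\pi/(2m^2)$. Since $m\ge8$, we get $\omega-\omega'\ge\pi/(16m)$.

Reveal the total $\sum_{y\in P}\sigma_{a,y}$ of every block to the algorithm for free. Then

$$s(z)=\frac Ln(\omega-\omega')\sum_a\sigma_{a,z}+\text{a known quantity}.\tag{7}$$

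*What the algorithm learns.* Fix its random coins. A training set $S$ gives information about a cell only if it contains more than $m/4$ of the cell's payload points. In that case it reveals at most one partial sum of one block, which has at most $m+1$ possible values.

Including the free totals, an algorithm of volume $\mathcal V$ thus sees at most $\mathcal B+4\mathcal V/m$ such sums. By assumption, $\mathcal V\le4\mathcal Bm^2/(\kappa\log L)$. For large $\kappa$, the entropy of its transcript is therefore at most

$$(\mathcal B+4\mathcal V/m)\log_2(m+1)\le\mathcal Bm/100 .$$

There are $\mathcal Bm$ signs. By subadditivity, their average entropy given the transcript is at least $0.99$.

Call a sign *open* if its posterior probability of being $+1$ lies in $[1/4,3/4]$. A sign that is not open has posterior entropy below $0.82$. The expected fraction of such signs is thus at most $0.01/0.18<1/16$. By Markov's inequality, a uniformly random payload point has at least $W/2$ open signs with probability at least $7/8$.

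Each observation constrains a single block. The sign tables consistent with a transcript therefore form a product over blocks. In particular, the signs $(\sigma_{a,z})_a$ are independent given the transcript.

*The remaining uncertainty.* Suppose $z$ has at least $W/2$ open signs. The law of each is an equal mixture of a fair sign and some other law. With probability at least $1/2$, at least $W/4$ of them come from the fair component. Condition on which ones do, and on all the other signs of $z$.

A sum of $f$ fair signs lies on a lattice of spacing 2 and has point masses at most $1/\sqrt f$. It therefore falls in any given interval of radius $\sqrt W/8$ with probability at most

$$\frac{\sqrt W/8+1}{\sqrt W/2}\le\frac12,$$

where we used $W\ge64$. The output $\hat s(z)$ is fixed by the transcript. By (7), a random payload point satisfies

$$|\hat s(z)-s(z)|>\frac Ln(\omega-\omega')\frac{\sqrt W}8$$

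with probability at least $\frac78\cdot\frac12\cdot\frac12>\frac15$. With probability at least $1/10$, this happens and $\sigma$ is good. Summing over the $nm/L$ payload points gives

$$\mathbb E\big[\|\hat s-s\|_1\mathbb 1(\sigma\text{ good})\big]\ge\frac{m(\omega-\omega')\sqrt W}{80}\ge\frac1{1280(c+1)\sqrt W}.$$

This bound survives averaging over the algorithm's coins. Some good $\sigma$ therefore has at least this expected error. The theorem follows for large enough $\kappa$. □

### A.5 Applications

**Proof of Corollary 8.** The hypothesis gives $\Lambda_L\le CH_nL^{-\alpha}$. Apply Theorem 5 with

$$L=\lceil(909CH_n/\varepsilon)^{1/\alpha}\rceil,\qquad M=\lceil9\beta_0^2H_n^2/\varepsilon^2\rceil,\qquad\gamma=\varepsilon/3.$$

Each of the three error terms is at most $\varepsilon/3$. □

For the next two proofs, fix $k$ and $z$, and let $\psi(t)$ be an upper bound on $(\mathbb E_S\,g^t_z(S)^2)^{1/2}$. Expanding $Y^2$ and applying Cauchy–Schwarz to the cross terms gives

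$$\mathbb E[Y^2\mid k,z]\le k\,\mathbb E_t\psi(t)^2+k^2(\mathbb E_t\psi(t))^2.\tag{8}$$

**Proof of Corollary 9.** All expectations now include the data, so $S_k$ consists of $k$ independent draws from $\mu$. For $k\ge2$,

$$\Pr[\mathsf d(t,S-z)>r]\le e^{-(k-1)r^d/c}.$$

Hence $\mathbb E\,\mathsf d(t,S-z)^{2a}=O(k^{-2a/d})$. Put $\xi=k\,\mathsf d(t,z)^d$. We may then take $\psi=O(\min\{1,\xi^{-a/d}\})$. This is also valid for $k=1$, where $\xi\le1$.

With either $t$ or $z$ fixed, $\Pr[\xi\le x]\le cx/k$. Since $a>d$, summing over dyadic ranges gives

$$\mathbb E\psi=O(1/k),\qquad\mathbb E[\psi\,\mathbb 1(\xi>x)]=O(x^{1-a/d}/k)\quad(x\ge1).$$

As $\psi=O(1)$, Eq. (8) yields $\mathbb E\beta^2=O(1)$.

Next let $L\ge2c$ and $x=L/(2c)$. Given $t$, the number $G$ of points of $S_k$ with $\xi\le x$ is binomial with mean at most $L/2$. By the Chernoff bound, $\mathbb E(G-L)^+=O(e^{-L/6})$. Therefore

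$$\mathbb E\,\mathrm{tail}_L(g^t(S_k))\le\mathbb E(G-L)^++k\,\mathbb E[\psi\,\mathbb 1(\xi>x)]=O(L^{1-a/d}).$$

Average Theorem 5 over the data, and choose the parameters as in Corollary 8 with $\alpha=a/d-1$. □

**Proof of Corollary 10.** Fix $z$ and $t$. Put $r=r_t(z)$, $K'=\min(K,r)$ and $h_t=K'/r$. Let $\pi_k(t)$ be the probability that $z$ is among the first $K$ points, in the order of $t$, of a uniform $k$-set containing $z$. We may take $\psi(t)=\Delta\sqrt{\pi_k(t)}$ in (8).

Consider the prefix ending at $z$ in a random permutation of $D$. Suppose $z$ is the $i$-th to arrive among the $r$ points of rank at most $r$. Then $z$ is among the first $K$ points of the prefix, in the order of $t$, exactly when $i\le K'$. The index $i$ is uniform on $\{1,\dots,r\}$. Given $i$, the expected position of $z$ is $i(n+1)/(r+1)$. Hence

$$\sum_k\pi_k(t)=nh_t,\qquad\sum_kk\,\pi_k(t)=\frac{n(n+1)K'(K'+1)}{2r(r+1)}\le n^2h_t^2 .$$

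The first identity also gives $|s(z)|\le\Delta h(z)$. By (8), Minkowski's inequality and $nh(z)\ge1$,

$$H_n\beta(z)^2\le\Delta^2\Big(nh(z)+\Big(\mathbb E_t\sqrt{\textstyle\sum_kk\pi_k(t)}\Big)^2\Big)\le2\Delta^2n^2h(z)^2 .$$

Run Algorithm 2 with $L=K$, $M=\lceil8H_n/\varepsilon^2\rceil$ and $\gamma=1/(12M)$. By Lemma 1 and Chebyshev's inequality, $|\bar s(z)-s(z)|>\varepsilon\Delta h(z)$ has probability at most $1/4$.

Every LOO vector has at most $K$ nonzero entries. By Theorem 4, all of the at most $2nM$ decodings are exact except with probability $M\gamma=1/12$. When they are exact, $\hat s=\bar s$. One run is thus accurate at $z$ with probability at least $2/3$. Take the coordinatewise median of $O(\log n)$ independent runs and apply a union bound over $z$. □

## B Expanded Related Work

### B.1 General Shapley Estimators

Permutation sampling [3, 11], the group-testing estimator [4] and leverage score sampling [18] observe one aggregate utility per trained model. We also use the individual test scores, which are computed anyway in forming that aggregate. Watson et al. [22] exploit diminishing marginal contributions to favor small coalitions.

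Lin et al. [7] need $O(k\log n)$ trainings for an approximately $k$-sparse vector of average marginal effects. Their Shapley guarantees are stated for constant $\ell_\infty$ error, or constant $\ell_2$ error with a monotone utility. We use sparsity before averaging over subsets and test points, so the final vector can be dense.

### B.2 Localized and KNN Shapley Values

The exact algorithms of [5, 19, 20, 26] take at least linear time per test point, each for a particular family of utilities. Zhang et al. [1] raise the question of the total cost over many test points and reduce it using metric structure. Yang et al. [6] extend localization to other models through supplied support sets. Their lower bound counts the subsets that must be evaluated for exact computation. Theorem 7 concerns the volume needed for approximation.

### B.3 Data Attribution and Sparse Recovery

Reusing subsampled models across test points appears in [10]. Datamodels [9] and STRIDE [8] fit sparse linear descriptions of individual predictions, and are the closest precedents for our use of sparse recovery. The methods of [21, 25] need gradient access to training and target quantities other than Eq. (1).

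The sketching and pruning techniques in Algorithm 1 come from [14, 15, 16]. Gopalan et al. [17] show that Boolean functions of small worst-case sensitivity are stable under noise at every input and can be corrected by majority votes. The exactly sparse case of Theorem 4 rests on the same phenomenon. The new ingredient is Lemma 3, which replaces worst-case sparsity by an averaged $\ell_1$ tail and so applies to every set function.
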